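# Global rates of convergence for nonconvex optimization on the incomplete manifolds of fixed-rank matrices and tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth cost $f$ over the matrices of rank exactly $r$, with the geometry inherited from $\mathbb R^{m\times n}$. This manifold is incomplete and has unbounded curvature, which puts it outside the reach of the standard global rates for optimization on manifolds. We show that Riemannian trust regions can indeed stall there, with a gradient of constant norm. We then give an algorithm which finds a matrix of rank $r$ with Riemannian gradient at most $\varepsilon_g$ and Riemannian Hessian at least $-\varepsilon_H\,\mathrm{Id}$ in $\tilde{\mathcal O}(r/\varepsilon_g^2+r/\varepsilon_H+1/\varepsilon_H^3)$ iterations. The cost only has to be bounded below, with Lipschitz gradient and Hessian in the ordinary sense. The bound does not depend on $m$, on $n$ or on any singular value.

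The main tool is a bounded penalty which acts like *minus* the nuclear norm near matrices of lower rank. It also gives polynomial rates on the manifolds of tensors of fixed Tucker, tensor-train or hierarchical rank. A lower bound shows that no rate $o(1/\varepsilon_g^2)$ holds uniformly in the rank, even for strongly convex quadratic costs.

## 1 Introduction

Matrix completion, matrix sensing and the low-rank solution of matrix equations all lead to problems of the form

$$\min_{X\in\mathcal M_r} f(X),\qquad \mathcal M_r=\{X\in\mathbb R^{m\times n}:\operatorname{rank}X=r\}.\tag{P}$$

Here $\mathcal M_r$ is a Riemannian submanifold of $\mathbb R^{m\times n}$ for the trace inner product. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\sigma_i(X)$ for the $i$th largest singular value. Appendix A collects the geometric facts we need.

Since (P) is NP-hard (Gillis and Glineur, 2011), a reasonable goal is a point $X\in\mathcal M_r$ which nearly satisfies the necessary optimality conditions:

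$$\|\operatorname{grad}f(X)\|\le\varepsilon_g\qquad\text{and}\qquad\operatorname{Hess}f(X)\succeq-\varepsilon_H\,\mathrm{Id}.\tag{1}$$

Boumal, Absil and Cartis (2019) prove that the Riemannian trust-region method (RTR) attains (1) in $\mathcal O(1/(\varepsilon_g^2\varepsilon_H)+1/\varepsilon_H^3)$ iterations. They assume that the pullbacks of $f$ through a retraction obey uniform Lipschitz-type bounds, as is the case on compact manifolds. In their conclusions, they single out fixed-rank matrices as a case their theory may not cover.

The difficulty is that matrices of lower rank lie at finite distance, and $\mathcal M_r$ curves like $1/\sigma_r(X)$ as they are approached. This affects the algorithm as well as its analysis.

**Proposition 1.** *Let $m=n=2$ and $r=1$. Each of the following holds for some smooth, compactly supported $f$.*

*(a) For every retraction, the Hessians of the pullbacks $f\circ\mathrm{Retr}_X$ at the origin are unbounded above and below as $X$ ranges over $\mathcal M_r$.*

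*(b) RTR, run with the true Hessian, exact subproblem solutions, the truncated SVD retraction and an acceptance threshold $\rho'\in[\frac16,\frac14)$, can generate an infinite sequence with $\|\operatorname{grad}f(X_k)\|=\frac78$ for all $k$.*

*Proof.* See Appendix B. ∎

It is not even clear that points satisfying (1) exist. On positive semidefinite matrices of rank $r$, the trace is bounded below, yet its Riemannian gradient has norm $\sqrt r$ everywhere. The classical existence result (Omori, 1967) assumes completeness and a lower bound on curvature.

We show that such points always exist for (P), and that they can be computed at a rate which is insensitive to the singularities.

### Main results

In this informal summary, $f$ is bounded below on the manifold and has Lipschitz gradient and Hessian in the ambient space. No coercivity is assumed and the initial point is arbitrary.

**About fixed-rank matrices** (See Theorem 4 and Corollary 5.) Algorithm 1 attains (1) in

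$$\mathcal O\!\left(\Big(\frac r{\varepsilon_g^2}+\frac r{\varepsilon_H}\Big)\log^2\frac1{\varepsilon_H}+\frac1{\varepsilon_H^3}\right)$$

iterations. Each iteration uses at most one gradient, one leftmost eigenvector of the Riemannian Hessian and two cost evaluations. If the gradient is measured in the spectral norm, $r/\varepsilon_g^2$ improves to $1/\varepsilon_g^2$.

**About lower bounds** (See Theorem 10.) Deterministic methods based on gradients and on Hessians along tangent directions need $\Omega(\min(r,1/\varepsilon_g^2))$ evaluations. This holds for a constant $\varepsilon_H$ and a quadratic cost with condition number below $2$. It matches the spectral-norm upper bound when $r$ is of order $1/\varepsilon_g^2$.

**About tensors** (See Theorem 12.) On tensors of fixed Tucker, tensor-train or hierarchical rank, (1) is attained in $\mathcal O(1/(\varepsilon_g^2\varepsilon_H^2)+1/\varepsilon_H^3)$ iterations. The constant is linear in the rank, polynomial in the order and independent of the mode sizes.

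The usual way to stay clear of a boundary is to add a barrier to $f$. A barrier has large positive curvature, so second-order criticality of the sum says little about $f$. We instead *subtract* a nearly convex function $\Phi$ which has a kink wherever the rank drops. Close to the kink, a step to one side or the other always decreases $f-\Phi$. Away from it, $-\Phi$ contributes negative curvature, and $\Phi$ is designed so that this contribution is largest in the directions along which $\mathcal M_r$ bends most. The gain pays for the error of the second-order model, and $\sigma_r$ drops out of the estimate.

### Related work

Vandereycken (2013) proves convergence on $\mathcal M_r$ after adding a multiple of $\|X^\dagger\|^2+\|X\|^2$ to the cost. Schneider and Uschmajew (2015) work on the closure of $\mathcal M_r$ and introduce gradient steps along straight lines contained in it. We use these steps. They suffice for a first-order rate $\mathcal O(1/\varepsilon_g^2)$; see also Olikier, Uschmajew and Vandereycken (2025).

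A small Riemannian gradient is a weak certificate near lower ranks. Levin, Kileel and Boumal (2023) exhibit sequences along which it vanishes although the limit is not stationary. Known remedies include projected gradient descent (Olikier and Waldspurger, 2025) and second-order methods applied to a smooth parameterization (Levin, Kileel and Boumal, 2023; Rebjock and Boumal, 2024). The former gives no second-order guarantee. The latter control the Hessian of the parameterized cost, and the conversion to $\operatorname{Hess}f$ degenerates as $\sigma_r\to0$ (Luo, Li and Zhang, 2021). Hou, Li and Zhang (2020) obtain global rates on the manifold itself for particular least-squares costs with random initialization.

Cartis, Gould and Toint (2020) give evaluation bounds over general closed sets, but their method minimizes Taylor models globally over the feasible set, which is NP-hard here. Under uniform regularity assumptions, the tolerances can be decoupled (Curtis, Lubberts and Robinson, 2018), and cubic regularization improves $1/\varepsilon_g^2$ to $1/\varepsilon_g^{1.5}$ (Agarwal et al., 2021).

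To our knowledge, no earlier result guarantees (1) for general costs on these matrix and tensor manifolds without assuming that singular values stay away from zero.

## 2 A penalty which repels from lower ranks

### 2.1 Regularity assumptions

We write $\nabla f$ and $\nabla^2f$ for Euclidean derivatives.

**A1** (Lower bound). *There is $f^*>-\infty$ such that $f\ge f^*$ on the manifold, and hence on its closure. We set $\Delta_f=f(X_0)-f^*$.*

**A2** (Ambient smoothness). *The cost is twice differentiable on the ambient space, $\nabla f$ is $L_g$-Lipschitz and $\nabla^2f$ is $L_H$-Lipschitz.*

Throughout, $0<\varepsilon_H\le L_g$. If $L_H=0$, quotients by $L_H$ are read as $+\infty$.

### 2.2 The penalty and its curvature

Given $\lambda>0$ and $0<\kappa\le L_g/16$, set

$$\delta=\frac{\lambda}{8L_g},\qquad\Lambda=\log\frac{16L_g}{\kappa},\qquad\mu=\frac\lambda\Lambda\le\lambda.\tag{2}$$

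Let $\psi$ be the continuous even function with $\psi(0)=0$ and

$$\psi'(t)=\max\big(\kappa t,\ \lambda+\mu\log(1+t/\delta)\big)\qquad\text{for }t>0.$$

We use the convention $\psi'(0)=0$, and set $\varphi(t)=\psi(t)-\frac\kappa2t^2$. For a matrix with compact SVD $X=U\Sigma V^\top$, define

$$\Phi(X)=\sum_i\varphi(\sigma_i(X)),\qquad W(X)=U\varphi'(\Sigma)V^\top,\qquad h=f-\Phi.$$

If $X\in\mathcal M_r$, then $W(X)$ is a tangent vector at $X$.

**Lemma 2.** *The following hold.*

*(i) For $t>0$, $0\le\varphi'(t)\le2\lambda$ and $0\le\varphi(t)\le4\lambda^2/\kappa$.*

*(ii) The function $\psi(t)-\lambda|t|$ is convex.*

*(iii) For all real $x,y$,*
$$\psi(y)-\psi(x)-\psi'(x)(y-x)\ge\frac{\mu\,(y-x)^2}{2(|x|+|y|+\delta)}.$$

*Proof.* We have $e^\Lambda\delta=2\lambda/\kappa$ and $\log(1+t/\delta)\le\Lambda+t/(e^\Lambda\delta)$. Thus $\mu\log(1+t/\delta)\le\lambda+\kappa t/2$, which gives $0\le\varphi'(t)\le\max(0,2\lambda-\kappa t/2)$. Integrating proves (i).

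Claim (ii) holds because $\psi'-\lambda$ is nonnegative and increasing on $(0,\infty)$.

For (iii), observe that $\psi''(t)\ge\mu/(|t|+\delta)$ almost everywhere. On the logarithmic branch this is an equality, and on the linear branch it follows from $\kappa|t|\ge\lambda\ge\mu$. Moreover, $\psi'$ jumps upward at $0$. Hence $\psi$ is strongly convex with modulus $\mu/(|x|+|y|+\delta)$ between $x$ and $y$, and $\psi'(x)$ is a subgradient at $x$. ∎

To lift (iii) to matrices, define

$$\|Z\|_Y^2=\big\langle Z,\ (YY^\top)^{1/2}Z+Z(Y^\top Y)^{1/2}\big\rangle.$$

**Lemma 3.** *For all $X,Y\in\mathbb R^{m\times n}$ and $Z\ne0$, with $E=Y-X$,*

$$\Phi(Y)\ge\Phi(X)+\langle W(X),E\rangle-\frac\kappa2\|E\|^2+\frac{\mu\,\langle E,Z\rangle^2}{\|Z\|_X^2+\|Z\|_Y^2+2\delta\|Z\|^2}.\tag{3}$$

*Proof.* We follow the standard proof of Klein's inequality (Carlen, 2010). For a matrix $A$, let $\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Take orthonormal eigendecompositions $\hat X=\sum_ix_ip_ip_i^\top$ and $\hat Y=\sum_jy_jq_jq_j^\top$.

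The nonzero eigenvalues of $\hat X$ are the numbers $\pm\sigma_i(X)$. Hence $\operatorname{Tr}\psi(\hat X)=2\Phi(X)+\kappa\|X\|^2$, and $\psi'(\hat X)=\hat A$ for $A=W(X)+\kappa X$. Set

$$B=\Phi(Y)-\Phi(X)-\langle W(X),E\rangle+\tfrac\kappa2\|E\|^2.$$

Then

$$2B=\operatorname{Tr}\big[\psi(\hat Y)-\psi(\hat X)-\psi'(\hat X)\hat E\big]=\sum_{i,j}(p_i^\top q_j)^2\big[\psi(y_j)-\psi(x_i)-\psi'(x_i)(y_j-x_i)\big].$$

Let $a_{ij}=|x_i|+|y_j|+\delta$. Since $(y_j-x_i)\,p_i^\top q_j=p_i^\top\hat Eq_j$, Lemma 2(iii) and Cauchy–Schwarz give

$$2B\ge\frac\mu2\sum_{i,j}\frac{(p_i^\top\hat Eq_j)^2}{a_{ij}}\ge\frac\mu2\cdot\frac{\langle\hat E,\hat Z\rangle^2}{\sum_{i,j}a_{ij}(p_i^\top\hat Zq_j)^2}.$$

The numerator is $4\langle E,Z\rangle^2$. The denominator is $\operatorname{Tr}[\hat Z^2(|\hat X|+|\hat Y|+\delta I)]$, which equals the denominator in (3). ∎

Dropping the last term of (3) and using A2, we get

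$$h(X+E)\le h(X)+\langle\nabla f(X)-W(X),E\rangle+L_g\|E\|^2.\tag{4}$$

## 3 A second-order method for fixed-rank matrices

### 3.1 The algorithm

Given tolerances $\varepsilon$ and $\varepsilon_H$, we use (2) with

$$\kappa=\frac{\varepsilon_H}{16},\qquad\Lambda=\log\frac{256L_g}{\varepsilon_H},\qquad\lambda=\min\left(\frac\varepsilon3,\ \frac{\Lambda\sqrt{L_g\varepsilon_H^3}}{L_H}\right).\tag{5}$$

In particular, $\mu^2/L_g\le\varepsilon_H^3/L_H^2$.

---

**Algorithm 1.** Start from $X=X_0$ of rank at most $r$. At each iteration, write $X=U\Sigma V^\top$, where $U$ and $V$ have $r$ orthonormal columns $u_i$ and $v_i$, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Execute the first case that applies.

1. *Reflection step.* If $\sigma_r<\delta$, move to whichever of $X\pm8\delta\,u_rv_r^\top$ has the smaller value of $h$.

2. *First-order step.* Let $G=\operatorname{grad}f(X)-W(X)$. If $\|G\|>\mu/6$, let $G'$ be the larger in norm of $UU^\top G$ and $GVV^\top$. Move to $X-G'/(2L_g)$.

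3. *Second-order step.* If a unit tangent vector $\xi$ has $\langle\xi,\operatorname{Hess}f(X)[\xi]\rangle<-\varepsilon_H$, set $L=U\Sigma^{1/2}$ and $R=V\Sigma^{1/2}$. Let $Z$ be the tangent vector with $LL^\top Z+ZRR^\top=\xi$, and set
$$\dot L=ZR,\quad\dot R=Z^\top L,\quad w=\|\dot L\|^2+\|\dot R\|^2,\quad s=\min\left(\frac{\varepsilon_H}{2L_H},\sqrt{\frac\mu{128L_gw}}\right).$$
Move to whichever of $Y_\pm=(L\pm s\dot L)(R\pm s\dot R)^\top$ has the smaller value of $h$.

4. Otherwise, return $X$.

---

All three steps keep the rank at most $r$. The matrix $Z$ is explicit. In orthonormal bases extending $U$ and $V$, and with $\sigma_i=0$ for $i>r$, its entries are $\xi_{ij}/(\sigma_i+\sigma_j)$ if $\min(i,j)\le r$, and zero otherwise.

Step 3 tests the Hessian of $f$ but measures progress with $h$. The curvature of the penalty is therefore a pure gain.

### 3.2 Main result and proofs

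**Theorem 4.** *Under A1 and A2, Algorithm 1 stops after at most*

$$1280\left[\max\left(\frac{9L_g\Lambda^2}{\varepsilon^2},\ \frac{L_H^2}{\varepsilon_H^3}\right)\Delta_f+\frac{64\,rL_g\Lambda^2}{\varepsilon_H}\right]\tag{6}$$

*steps. The returned matrix has rank exactly $r$, with $\sigma_r(X)\ge\delta$, and it satisfies*

$$\|\operatorname{grad}f(X)\|_2\le\varepsilon,\qquad\|\operatorname{grad}f(X)\|\le\sqrt r\,\varepsilon,\qquad\operatorname{Hess}f(X)\succeq-\varepsilon_H\,\mathrm{Id}.$$

*Moreover, $f(X)\le f(X_0)+8r\varepsilon^2/\varepsilon_H$.*

**Corollary 5.** *Under A1 and A2, Algorithm 1 with $\varepsilon=\varepsilon_g/\sqrt r$ attains (1) in*

$$\mathcal O\left(\frac{rL_g\Delta_f\Lambda^2}{\varepsilon_g^2}+\frac{L_H^2\Delta_f}{\varepsilon_H^3}+\frac{rL_g\Lambda^2}{\varepsilon_H}\right)$$

*steps. Furthermore, there is a sequence $X_k\in\mathcal M_r$ with $f(X_k)\to\inf_{\mathcal M_r}f$, $\operatorname{grad}f(X_k)\to0$ and $\liminf\lambda_{\min}(\operatorname{Hess}f(X_k))\ge0$.*

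For the last claim, run the algorithm from the points of a minimizing sequence, with $\varepsilon=\varepsilon_H\to0$.

The proof of Theorem 4 rests on one lemma for each kind of step.

**Lemma 6.** *A reflection step decreases $h$ by at least $\lambda^2/(3L_g)$.*

*Proof.* Let $\tau=8\delta=\lambda/L_g$. The two candidates have the same singular values as $X$, except that $\sigma_r$ becomes $|\sigma_r\pm\tau|$. By Lemma 2(ii),

$$\tfrac12\big(\psi(\sigma_r+\tau)+\psi(\sigma_r-\tau)\big)-\psi(\sigma_r)\ge\lambda(\tau-\sigma_r)\ge\tfrac78\lambda\tau.$$

On average over the two signs, $\Phi$ thus increases by at least $\frac78\lambda\tau-\frac\kappa2\tau^2$, while $f$ increases by at most $\frac{L_g}2\tau^2$. The average decrease of $h$ is at least $(\frac78-\frac1{32}-\frac12)\lambda^2/L_g\ge\lambda^2/(3L_g)$. ∎

**Lemma 7.** *A first-order step decreases $h$ by at least $\mu^2/(288L_g)$.*

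*Proof.* Since $G$ is tangent, $\|G'\|^2\ge\frac12\|G\|^2\ge\mu^2/72$. Since $G'$ is tangent too, $\langle\nabla f(X)-W(X),G'\rangle=\langle G,G'\rangle=\|G'\|^2$. By (4), the decrease is at least $\|G'\|^2/(4L_g)$. ∎

The next lemma is the central one. The quantity $w$ bounds how much the curve through $Y_\pm$ bends, and it may be as large as $1/\sigma_r$. We show that the errors due to bending are dominated by a gain of order $\mu s^2w$ from the last term of (3).

**Lemma 8.** *A second-order step decreases $h$ by at least*
$$\frac{\varepsilon_Hs^2}4+\frac{\mu s^2w}{10}\ \ge\ \frac{\mu^2}{1280L_g}.$$

*Proof.* At such a step, $\sigma_r\ge\delta$ and $\|G\|\le\mu/6$. Let $D=\dot L\dot R^\top$. By construction,

$$E_\pm:=Y_\pm-X=\pm s\xi+s^2D,\qquad\|D\|\le\frac w2,\qquad w=\langle\xi,Z\rangle=\|Z\|_X^2.$$

*Size of the step.* As $Z$ is tangent, $w\ge\delta(\|ZV\|^2+\|U^\top Z\|^2)\ge\delta\|Z\|^2$. Also, $w\le\|Z\|$ because $\|\xi\|=1$. The choice of $s$ gives $s^2w\le\mu/(128L_g)\le\delta/16$. Therefore

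$$s\|Z\|\le\tfrac14,\qquad sw\le\tfrac14,\qquad\|E_\pm\|\le\tfrac98s.$$

*Gain from the penalty.* Fix a sign and write $Y_\pm=L_1R_1^\top$, with $L_1=L\pm s\dot L$ and $R_1=R\pm s\dot R$. The terms of order $0$ and $1$ in $s$ cancel in

$$L_1^\top L_1-R_1^\top R_1=s^2(\dot L^\top\dot L-\dot R^\top\dot R),$$

so this matrix has spectral norm at most $\delta/16$. The singular values of $L_1$ and $R_1$ are at least $\frac34\sqrt\delta$. It follows that $R_1^\top R_1\preceq\frac{10}9L_1^\top L_1$, and hence $Y_\pm Y_\pm^\top\preceq\frac{10}9(L_1L_1^\top)^2$.

The matrix square root is monotone, so $(Y_\pm Y_\pm^\top)^{1/2}\preceq\frac{\sqrt{10}}3L_1L_1^\top$. In the same way, $(Y_\pm^\top Y_\pm)^{1/2}\preceq\frac{\sqrt{10}}3R_1R_1^\top$. Using $Z^\top L_1=\dot R\pm sZ^\top\dot L$ and $ZR_1=\dot L\pm sZ\dot R$, we obtain

$$\|Z\|_{Y_\pm}^2\le\tfrac{\sqrt{10}}3\big(\|Z^\top L_1\|^2+\|ZR_1\|^2\big)\le\tfrac{\sqrt{10}}3(1+s\|Z\|)^2w\le2w.$$

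The denominator in (3) is thus at most $5w$. Since $\langle E_\pm,Z\rangle=\pm sw+s^2\langle D,Z\rangle$, the average of $\langle E_\pm,Z\rangle^2$ over the two signs is at least $s^2w^2$. The last term of (3) is therefore at least $\mu s^2w/5$ on average.

*Change in the cost.* Let $q(E)=\langle E,\nabla^2f(X)[E]\rangle$. By A2,

$$f(Y_\pm)\le f(X)+\langle\nabla f(X),E_\pm\rangle+\tfrac12q(E_\pm)+\tfrac{L_H}6\|E_\pm\|^3.$$

Subtract (3) and average over the signs, which removes the terms that are odd in $s$. This gives

$$\frac{h(Y_+)+h(Y_-)}2-h(X)\le s^2\Big[\langle\nabla f(X)-W(X),D\rangle+\tfrac12q(\xi)\Big]+\frac{s^4}2q(D)+\kappa s^2+\frac{L_H}4s^3-\frac{\mu s^2w}5.$$

By identity (10) in Appendix A, the bracket equals

$$\tfrac12\langle\xi,\operatorname{Hess}f(X)[\xi]\rangle+\langle G,D\rangle\le-\frac{\varepsilon_H}2+\frac{\mu w}{12}.$$

As $q(D)\le L_gw^2/4$, the average change of $h$ is at most

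$$-s^2\Big(\frac{\varepsilon_H}2-\kappa-\frac{L_Hs}4\Big)-s^2w\Big(\frac\mu5-\frac\mu{12}-\frac{L_gs^2w}8\Big)\le-\frac{\varepsilon_Hs^2}4-\frac{\mu s^2w}{10}.$$

If $s=\varepsilon_H/(2L_H)$, then $\varepsilon_Hs^2/4=\varepsilon_H^3/(16L_H^2)\ge\mu^2/(16L_g)$. Otherwise, $\mu s^2w/10=\mu^2/(1280L_g)$. ∎

*Proof of Theorem 4.* By Lemma 2(i), $0\le\Phi\le64r\lambda^2/\varepsilon_H$ on matrices of rank at most $r$. The total decrease of $h$ is therefore at most $\Delta_f+64r\lambda^2/\varepsilon_H$. By Lemmas 6–8, each step achieves at least $\mu^2/(1280L_g)$. Dividing and substituting (5) gives (6).

At termination, $\sigma_r\ge\delta$, the Hessian condition holds and $\operatorname{grad}f(X)=G+W(X)$. Here $\|G\|\le\lambda$, and $W(X)$ has rank at most $r$ and spectral norm at most $2\lambda$. The gradient bounds follow from $3\lambda\le\varepsilon$. Finally, $f(X)=h(X)+\Phi(X)\le f(X_0)+64r\lambda^2/\varepsilon_H$. ∎

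The proof allows any further moves which keep the rank at most $r$ and do not increase $h$. For instance, trust-region steps may be inserted between the steps of Algorithm 1.

### 3.3 Connecting $\operatorname{Hess}f$ and $\nabla f$

The Hessian condition controls the part of $\nabla f$ which the Riemannian gradient does not see.

**Proposition 9.** *Under A2, if $X\in\mathcal M_r$ and $\operatorname{Hess}f(X)\succeq-\varepsilon_H\,\mathrm{Id}$, then*
$$\|\nabla f(X)-\operatorname{grad}f(X)\|_2\le(L_g+\varepsilon_H)\,\sigma_r(X).$$

*Proof.* Let $N=\nabla f(X)-\operatorname{grad}f(X)$, assumed nonzero, and let $(a,b)$ be its top singular pair. For the unit tangent vector $\xi=(av_r^\top-u_rb^\top)/\sqrt2$, formula (11) gives $-\varepsilon_H\le L_g-\|N\|_2/\sigma_r$. ∎

Consider the outputs of Algorithm 1 as both tolerances go to zero. An accumulation point of rank $r$ is second-order critical on $\mathcal M_r$. At an accumulation point of lower rank, the whole gradient $\nabla f$ vanishes. The nonstationary limits described by Levin, Kileel and Boumal (2023) therefore cannot occur.

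## 4 A lower bound

A *query* at a matrix $X$ of rank at most $r$ returns $f(X)$, $\nabla f(X)$ and the products $\nabla^2f(X)[\xi]$ for all $\xi$ tangent at $X$ to the matrices of the same rank. This determines the Riemannian gradient and Hessian. Each iteration of Algorithm 1 takes at most three queries.

**Theorem 10.** *Let $L_g,\Delta,\varepsilon>0$, $\varepsilon_H\le L_g/250$ and $m=n\ge2r^2$. Assume that*

$$T=\left\lfloor\min\left(\frac{r-1}2,\ \frac{L_g\Delta}{15625\,\varepsilon^2}\right)\right\rfloor\ge1.$$

*There is $X_0\in\mathcal M_r$ with the following property. For every deterministic algorithm, there is a quadratic $f$ with $\frac35L_g\,\mathrm{Id}\preceq\nabla^2f\preceq L_g\,\mathrm{Id}$ and $f(X_0)-\inf_{\mathcal M_r}f\le\Delta$ on which the algorithm needs at least $T$ queries to return $X\in\mathcal M_r$ with $\|\operatorname{grad}f(X)\|_2\le\varepsilon$ and $\operatorname{Hess}f(X)\succeq-\varepsilon_H\,\mathrm{Id}$.*

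Since $\|\cdot\|_2\le\|\cdot\|$, the bound also applies to (1). For $L_H=0$ and $\varepsilon_H=L_g/250$, Theorem 4 gives $\mathcal O(L_g\Delta/\varepsilon^2+r)$. The two results thus agree up to a constant when $r$ is of order $L_g\Delta/\varepsilon^2$.

The proof uses a chain of hidden directions and a resisting oracle, as in Carmon et al. (2020). The chain is quadratic here, and its nonlinearity comes entirely from the rank constraint. For orthonormal $p_1,\dots,p_T\in\mathbb R^n$, set $x_i=p_i^\top Xp_i$, $x_0=1$, $x_{T+1}=0$ and

$$F(X)=\frac12\|X-I\|^2-\frac18\sum_{i=1}^Tx_{i-1}x_i.$$

The spectrum of $\nabla^2F$ lies in $[\frac34,\frac54]$, and

$$\nabla F(X)=X-M,\qquad M=I+\frac18\sum_{i=1}^T(x_{i-1}+x_{i+1})\,p_ip_i^\top.\tag{7}$$

**Lemma 11.** *Let $r>2T$ and $c=1/200$. If $X\in\mathcal M_r$ satisfies $\|\operatorname{grad}F(X)\|_2\le c$ and $\operatorname{Hess}F(X)\succeq-c\,\mathrm{Id}$, then $x_T\ge\frac34$.*

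*Proof.* Write $X=U\Sigma V^\top$, $P=UU^\top$ and $Q=VV^\top$. Multiplying the gradient by $Q$ on the right, or by $P$ on the left, gives

$$\|X-MQ\|_2\le c,\qquad\|X-PM\|_2\le c.\tag{8}$$

We have $Mp_i=m_ip_i$ with $m_i=1+(x_{i-1}+x_{i+1})/8$. Hence

$$\big|x_i-m_i\|Qp_i\|^2\big|\le c\qquad(1\le i\le T).\tag{9}$$

The number $\bar x=\max_{0\le i\le T}|x_i|$ thus satisfies $\bar x\le1+\bar x/4+c$, so $\bar x<2$. Consequently $m_i>0$, and (9) gives $x_i\ge-c$ for all $i$.

Since $r>2T$, there is a unit vector $\alpha\in\mathbb R^r$ such that $y=U\alpha$ and $z=V\alpha$ are orthogonal to every $p_i$. Then $Mz=z$, and (8) gives $\alpha^\top\Sigma\alpha=y^\top Xz\le1+c$. By Cauchy–Schwarz, $\alpha^\top\Sigma^{-1}\alpha\ge1/(1+c)$.

We show by induction that $x_j\ge\frac34$. This holds for $j=0$. Assume it for $j-1$, and set

$$a=(I-P)p_j,\qquad b=(I-Q)p_j,\qquad S=\|a\|^2+\|b\|^2.$$

The tangent vector $\xi=az^\top+yb^\top$ has $\|\xi\|^2=S$, and $p_i^\top\xi p_i=0$ for all $i$. By (11),

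$$-cS\le\langle\xi,\operatorname{Hess}F(X)[\xi]\rangle=S-2(a^\top Mb)\,\alpha^\top\Sigma^{-1}\alpha,$$

so that $2a^\top Mb\le(1+c)^2S$. On the other hand, $a^\top X=0$ and (8) give

$$a^\top Mb=m_j\|a\|^2-a^\top(MQ-X)p_j\ge m_j\|a\|^2-c.$$

Symmetrically, $a^\top Mb\ge m_j\|b\|^2-c$. Together, these yield $(m_j-(1+c)^2)S\le2c$.

The induction hypothesis gives $m_j\ge1+(\frac34-c)/8\ge(1+c)^2+0.08$, so $S\le\frac18$. By (9), $x_j\ge m_j(1-S)-c\ge\frac34$. ∎

*Proof of Theorem 10.* We first work with $F$, starting from a fixed orthogonal projector $\Pi$ of rank $r$.

When the algorithm makes its $j$th query, choose $p_j$ orthogonal to $p_1,\dots,p_{j-1}$, to the range of $\Pi$, and to the row and column spaces of the first $j$ queries. At the $j$th query, we then have $x_i=0$ and $p_i^\top\xi p_i=0$ for all $i\ge j$ and all tangent $\xi$. By (7), the answer depends only on $p_1,\dots,p_j$, so it is consistent with all later choices.

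If the algorithm stops after fewer than $T$ queries, choose the remaining $p_i$ in the same way, and also orthogonal to the row and column spaces of its output. There is room for these choices because $r+2rT+T\le2r^2$. The output has $x_T=0$, so it violates the conditions of Lemma 11.

Next we bound the initial gap. We have $F(\Pi)=(n-r)/2$. For $X$ of rank $r$, let $A=\sum_{i\le r}(\sigma_i-1)^2$. Then $\|X-I\|^2\ge A+n-r$, and

$$\sum_{i=1}^Tx_{i-1}x_i\le\frac12+\sum_{i=1}^Tx_i^2\le\frac12+\sum_{i=1}^T\sigma_i^2\le\frac12+2A+2T.$$

Hence $F(\Pi)-\inf_{\mathcal M_r}F\le5T/16$.

Finally, set $\theta=250\varepsilon/L_g$, $X_0=\theta\Pi$ and $f(X)=\frac45L_g\theta^2F(X/\theta)$. The tolerances $\varepsilon$ and $L_g/250$ for $f$ both correspond to $c$ for $F$. The initial gap is at most $L_g\theta^2T/4\le\Delta$. ∎

## 5 Example: tensors of fixed rank

Let $\mathcal T$ be a family of $k$ subsets of $\{1,\dots,d\}$ of one of the following types:

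- the singletons (Tucker format);
- the sets $\{1,\dots,i\}$ with $i<d$ (tensor-train format);
- the non-root nodes of a binary dimension tree (hierarchical format).

For $X\in\mathbb R^{n_1\times\cdots\times n_d}$, let $X_{(t)}$ be the matricization whose rows are indexed by the modes in $t$. We consider

$$\mathcal M=\{X:\operatorname{rank}X_{(t)}=r_t\text{ for all }t\in\mathcal T\},\qquad r=\max_tr_t,$$

assumed nonempty. Let $\overline{\mathcal M}$ be the set defined by $\operatorname{rank}X_{(t)}\le r_t$ for all $t$.

**Theorem 12.** *Under A1 and A2, the method described below, started at any $X_0\in\mathcal M$, returns a point of $\mathcal M$ satisfying (1) after*

$$\mathcal O\left(k^{18}\left[\frac{rL_g^3\Delta_f}{\varepsilon_g^2\varepsilon_H^2}+\frac{L_H^2\Delta_f+rL_g^3}{\varepsilon_H^3}\right]\right)$$

*steps. The hidden constant is universal.*

We have not tried to optimize the power of $k$.

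We use the standard description of these manifolds (Koch and Lubich, 2010; Holtz, Rohwedder and Schneider, 2012; Uschmajew and Vandereycken, 2013). Adding the root $\{1,\dots,d\}$ to $\mathcal T$ gives a tree with $K=k+1$ nodes. Each node $t$ carries a *core* $C_t$. This is a linear map from $\mathbb R^{r_t}$ (from $\mathbb R$ at the root) into the tensor product of the spaces $\mathbb R^{r_{t'}}$ of its children and the spaces $\mathbb R^{n_i}$ of its remaining modes. Composing the cores from the root down defines a multilinear map $\pi$ with values in $\overline{\mathcal M}$.

The set $\mathcal M$ is an embedded submanifold. Every $X\in\mathcal M$ equals $\pi(C)$ for cores which are isometries, except at the root. The tangent space is the image of $\mathrm D\pi(C)$. Each tangent vector is an orthogonal sum $\xi=\sum_t\xi_t$, where $\xi_t$ is obtained by replacing $C_t$ with some $\dot C_t$, and $C_t^\top\dot C_t=0$ for $t\in\mathcal T$.

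Two consequences are needed.

**(F1)** Replacing $C_t$ with $C_tA$, for arbitrary square $A$, sweeps out a linear space contained in both $\overline{\mathcal M}$ and $\mathrm T_X\mathcal M$. If $X_{(t)}=U\Sigma V^\top$, this space consists of all tensors with matricization $UA'V^\top$.

**(F2)** Assume $\sigma_{r_t}(X_{(t)})\ge\delta$ for all $t\in\mathcal T$, and $\|\xi\|=1$. For a nonempty set $S$ of nodes, let $D_S$ be obtained by replacing $C_t$ with $\dot C_t$ for all $t\in S$. Then $\|D_S\|\le\delta^{1-|S|}$.

To see (F2), note that $\delta\|\dot C_t\|\le\|\xi_t\|\le1$ for $t\in\mathcal T$. Take $t_0\in S$ maximal for inclusion. Applying the cores on the path from the root to $t_0$, ending with $\dot C_{t_0}$, produces a tensor of norm $\|\xi_{t_0}\|\le1$. Each remaining core is either an isometry or one of $|S|-1$ maps of norm at most $1/\delta$.

*Proof of Theorem 12.* Use (2) with

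$$\kappa=\frac{\varepsilon_H}{16k},\qquad\lambda=\min\left(\frac{\varepsilon_g}{3k\sqrt r},\ \frac{\sqrt{L_g^3\varepsilon_H}}{L_H}\right),$$

and set $\gamma=\varepsilon_H\delta/(16K^2)$. Let $\Phi$ and $W$ now denote the sums of their matrix versions over the $k$ matricizations. By (F1), $W(X)$ is tangent, and so is $G=\operatorname{grad}f(X)-W(X)$. Summing (3) gives

$$\Phi(X+E)\ge\Phi(X)+\langle W(X),E\rangle-\frac{\varepsilon_H}{32}\|E\|^2,$$

so (4) still holds for $h=f-\Phi$. As before, we execute the first step that applies, and return $X$ if none does.

*Reflection step.* If $\sigma_{r_t}(X_{(t)})<\delta$ for some $t$, take the reflection step of Algorithm 1 in that matricization. It stays in $\overline{\mathcal M}$ by (F1). By (3), each of the other $k-1$ terms of $\Phi$ decreases by at most $\frac\kappa2\tau^2$ on average over the two signs. Since $k\kappa\le L_g/16$, the proof of Lemma 6 gives a decrease of at least $\lambda^2/(3L_g)$.

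*First-order step.* If $\|G\|>\gamma$, move to $X-G_t/(2L_g)$, where $G_t$ is the largest component of $G$. Only one core changes, so the new point is in $\overline{\mathcal M}$. By (4), the decrease is at least $\gamma^2/(4KL_g)$.

*Second-order step.* Suppose a unit tangent vector $\xi$ has $\langle\xi,\operatorname{Hess}f(X)[\xi]\rangle<-\varepsilon_H$. For $z\in\mathbb R^K$, define

$$Y(z)=\pi\big((C_t+z_t\dot C_t)_t\big),\qquad\ell(z)=\langle\nabla f(X)-W(X),Y(z)-X\rangle,\qquad p(s)=\ell(s,\dots,s).$$

The polynomial $p$ has degree at most $K$. Its coefficients involve $\nabla f(X)$, on which we have no bound. We use the fact that $\ell$ is affine in each variable to show that either $p$ is small or a large decrease is available.

Let $b=\delta/K$ and $a=5L_g\delta^2$. Let $s_*$ maximize $|p|$ on $[-b/K,b/K]$. Evaluate $\ell$ at the $2K$ points

$$(s_*,\dots,s_*,\pm b,0,\dots,0).$$

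At each of them, (F2) gives $\|Y(z)-X\|\le\delta((1+1/K)^K-1)\le2\delta$. If $\ell(z)<-a$ at one of them, move to $Y(z)$. By (4), the decrease is at least $L_g\delta^2$.

Otherwise, let $P_j$ be the value of $a+\ell$ at the point whose first $j$ coordinates equal $s_*$ and whose other coordinates vanish. As a function of coordinate $j+1$, $a+\ell$ is affine, equals $P_j$ at $0$ and is nonnegative at $\pm b$. Hence $P_j\ge0$ and $|P_{j+1}-P_j|\le P_j/K$. Since $P_0=a$, we get $0\le P_K\le ea$, so $|p|\le2a$ on $[-b/K,b/K]$. Four applications of Markov's inequality for polynomials then give, on that interval,

$$|p''''|\le2a\,(K^4/\delta)^4=10K^{16}L_g/\delta^2.$$

In this case, move to the better of $Y_\pm=Y(\pm s,\dots,\pm s)$, where

$$s=\min\left(\frac{\delta}{K^8}\sqrt{\frac{\varepsilon_H}{32L_g}},\ \frac{\varepsilon_H}{144L_H}\right)\le\frac bK.$$

Write $Y_\pm-X=\pm(s\xi+E_3)+E_2$. Here $E_2$ collects the terms of even degree in $s$, and $E_3$ those of odd degree at least three. Let $D$ be the coefficient of $s^2$. By (F2), the coefficient of $s^j$ has norm at most $\binom Kj\delta^{1-j}$. Therefore

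$$\|D\|\le\frac{K^2}{2\delta},\qquad\|E_2\|\le\frac{K^2s^2}\delta\le s,\qquad\|E_3\|\le\frac{K^3s^3}{\delta^2}\le s.$$

With $q$ as in Lemma 8, the average of $q(Y_\pm-X)$ is at most $s^2q(\xi)+4K^4L_gs^4/\delta^2$. The average of $p(\pm s)$ is at most $s^2\langle\nabla f(X)-W(X),D\rangle+\frac{10}{24}K^{16}L_gs^4/\delta^2$. Using (10) and $\|Y_\pm-X\|\le3s$, the average change of $h$ is at most

$$s^2\left[-\frac{\varepsilon_H}2+\frac{9\varepsilon_H}{32}+\gamma\|D\|+\frac{K^{16}L_gs^2}{\delta^2}+\frac92L_Hs\right]\le-\frac{\varepsilon_Hs^2}8,$$

because each of the last three terms in the bracket is at most $\varepsilon_H/32$.

*Counting the steps.* Every candidate lies on a polynomial curve in $\overline{\mathcal M}$ through $X\in\mathcal M$. All but finitely many points of such a curve belong to $\mathcal M$. If the chosen candidate does not, move it slightly along the curve, retaining half of the decrease.

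Since $\varepsilon_H^2\lambda^2/L_g^3\le\varepsilon_H^3/L_H^2$, every step then decreases $h$ by $\Omega(\varepsilon_H^2\lambda^2/(K^{16}L_g^3))$. By Lemma 2(i), the total decrease is at most $\Delta_f+64k^2r\lambda^2/\varepsilon_H$. This gives the stated bound. At termination, the Hessian condition holds and $\|\operatorname{grad}f(X)\|\le\gamma+2\lambda k\sqrt r\le\varepsilon_g$. ∎

## 6 Conclusions and perspectives

Approximate second-order critical points exist on the manifolds of fixed-rank matrices and tree-based tensors, and they can be found in polynomially many iterations under the assumptions used in $\mathbb R^n$. For matrices, the dependence on the tolerances is at least as good as that proved by Boumal, Absil and Cartis (2019) for RTR on compact manifolds, although RTR itself can fail.

The geometric property which replaces completeness is that the boundary can be crossed along a straight line without leaving the closure. Positive semidefinite matrices lack this property, and the conclusion is false for them.

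Several questions remain. The upper and lower bounds meet only when the rank grows like $1/\varepsilon^2$, and we do not know the optimal exponent for a fixed rank. We also do not know whether the factor $r$ multiplying $1/\varepsilon_g^2$ in Corollary 5 is needed, or whether the two tolerances can be decoupled for tensors. Finally, Algorithm 1 requires $L_g$ and $L_H$, and an adaptive version would be more useful in practice.

## References

N. Agarwal, N. Boumal, B. Bullins and C. Cartis. Adaptive regularization with cubics on manifolds. *Math. Program.*, 2021.

N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 2019. arXiv:1605.08101.

E. Carlen. Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529, 2010.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

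C. Cartis, N. I. M. Gould and Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. *SIAM J. Optim.*, 2020.

F. E. Curtis, Z. Lubberts and D. P. Robinson. Concise complexity analyses for trust region methods. *Optim. Lett.*, 2018.

N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.

S. Holtz, T. Rohwedder and R. Schneider. On manifolds of tensors of fixed TT-rank. *Numer. Math.*, 2012.

T. Y. Hou, Z. Li and Z. Zhang. Fast global convergence for low-rank matrix recovery via Riemannian gradient descent with random initialization. arXiv:2012.15467, 2020.

O. Koch and C. Lubich. Dynamical tensor approximation. *SIAM J. Matrix Anal. Appl.*, 2010.

E. Levin, J. Kileel and N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. *Math. Program.*, 2023.

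Y. Luo, X. Li and A. R. Zhang. Nonconvex factorization and manifold formulations are almost equivalent in low-rank matrix optimization. arXiv:2108.01772, 2021.

G. Olikier, A. Uschmajew and B. Vandereycken. Gauss–Southwell type descent methods for low-rank matrix optimization. *J. Optim. Theory Appl.*, 2025.

G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. *SIAM J. Optim.*, 2025.

H. Omori. Isometric immersions of Riemannian manifolds. *J. Math. Soc. Japan*, 1967.

Q. Rebjock and N. Boumal. Optimization over bounded-rank matrices through a desingularization enables joint global and local guarantees. arXiv:2406.14211, 2024.

R. Schneider and A. Uschmajew. Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. *SIAM J. Optim.*, 2015.

A. Uschmajew and B. Vandereycken. The geometry of algorithms using hierarchical tensors. *Linear Algebra Appl.*, 2013.

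B. Vandereycken. Low-rank matrix completion by Riemannian optimization. *SIAM J. Optim.*, 2013.

## A Essentials about fixed-rank matrices

On a Riemannian submanifold of a Euclidean space, $\operatorname{grad}f(X)$ is the orthogonal projection of $\nabla f(X)$ to the tangent space. Let $X+s\xi+s^2D+\mathcal O(s^3)$ be a smooth curve on the submanifold. Computing the second derivative of $f$ along this curve, first in the ambient space and then on the submanifold, gives

$$\langle\xi,\nabla^2f(X)[\xi]\rangle+2\langle\nabla f(X),D\rangle=\langle\xi,\operatorname{Hess}f(X)[\xi]\rangle+2\langle\operatorname{grad}f(X),D\rangle.\tag{10}$$

At $X=U\Sigma V^\top\in\mathcal M_r$, the tangent space consists of the matrices $\xi$ with $(I-UU^\top)\xi(I-VV^\top)=0$. Thus

$$N:=\nabla f(X)-\operatorname{grad}f(X)=(I-UU^\top)\nabla f(X)(I-VV^\top).$$

For the curve $(L+s\dot L)(R+s\dot R)^\top$ through $X=LR^\top$, the matrix $D=\dot L\dot R^\top$ has the same normal component as $\xi X^\dagger\xi$, where $X^\dagger=V\Sigma^{-1}U^\top$. Identity (10) then gives the known formula (Vandereycken, 2013)

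$$\langle\xi,\operatorname{Hess}f(X)[\xi]\rangle=\langle\xi,\nabla^2f(X)[\xi]\rangle+2\langle N,\xi X^\dagger\xi\rangle.\tag{11}$$

## B Proof of Proposition 1 about trust regions

Let $f$ be smooth and compactly supported, with $f(X)=aX_{11}-X_{22}$ for $\|X\|\le3$. At $X=\sigma e_1e_1^\top$ with $0<\sigma\le1$, tangent vectors have the form $\eta=\begin{pmatrix}x&y\\z&0\end{pmatrix}$. By (11),

$$\langle\operatorname{grad}f(X),\eta\rangle=ax,\qquad\langle\eta,\operatorname{Hess}f(X)[\eta]\rangle=-2yz/\sigma.$$

(a) Take $a=0$. All these points are critical, so by (10) the Hessian of any pullback at the origin equals $\operatorname{Hess}f(X)$. Its extreme eigenvalues are $\pm1/\sigma$.

(b) Take $a=\frac78$. We use the rules of Boumal, Absil and Cartis (2019, Algorithm 3), with maximal radius $2$. Let $\rho$ be the ratio of the actual decrease to the model decrease. The step is accepted if $\rho>\rho'$. The radius $\Delta$ is divided by $4$ if $\rho<\frac14$, and doubled if $\rho>\frac34$ and the step has length $\Delta$.

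Start from $\sigma=1$ and $\Delta=\frac78$. All trial points below have norm at most $2$, so $f$ is linear there. By homogeneity, each iteration can be analyzed in units where $\sigma=1$.

The subproblem is to minimize $ax-yz$ subject to $x^2+y^2+z^2\le\Delta^2$. Since $yz\le(\Delta^2-x^2)/2$, its solutions for $\Delta\ge a$ are

$$x=-a,\qquad y=z=\pm\beta,\qquad\beta^2=(\Delta^2-a^2)/2.$$

The model decrease is $(\Delta^2+a^2)/2$.

If $\Delta=\frac78$, then $\beta=0$ and $\rho=1$. The step is accepted, $\sigma$ is divided by $8$ and the radius doubles. In the new units, $\Delta=14$.

If $\Delta\in\{14,\frac72\}$, then $X+\eta=\begin{pmatrix}1/8&\pm\beta\\\pm\beta&0\end{pmatrix}$. Its dominant eigenvalue is $\theta=S+\frac1{16}$, where $S^2=\beta^2+\frac1{256}\le\Delta^2/2$. Its best rank-one approximation has diagonal entries $\theta^2/(2S)$ and $\theta(\theta-\frac18)/(2S)$. The actual decrease is therefore

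$$\frac78+\frac{\theta(\theta-1)}{16S}\le\frac78+\frac S{16}.$$

For $\Delta=14$, this is below $1.5$, while the model decrease exceeds $98$. For $\Delta=\frac72$, it is below $1.03$, while the model decrease exceeds $6.5$. In both cases $\rho<\frac16$, so the step is rejected and the radius is divided by $4$.

The ratio $\Delta/\sigma$ thus cycles through $\frac78$, $14$ and $\frac72$. We get $X_{3j}=8^{-j}e_1e_1^\top$, and the Riemannian gradient has norm $\frac78$ at every iterate. ∎
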